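\documentclass[12pt,leqno]{article}
\usepackage[a4paper,margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark*}{Remark}

\newcommand{\G}{\mathbb{G}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\Fr}{\check{\mathbf{F}}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Folner}{F{\o}lner }
\newcommand{\step}[1]{\par\smallskip\noindent$#1^\circ$\ }
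\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}.}
\newcommand{\topic}[1]{\par\smallskip\noindent\emph{#1}.}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\tr}{tr}

\title{Uniform contraction of orbitopes\\ under amenable group averages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let an amenable group act isometrically on a Banach space, and suppose the closed convex hull of an orbit is weakly compact. Do \Folner averages shrink this entire set to a point? We ask for which groups they always do. A countable group has this property if and only if it has no ICC quotient, and every connected amenable group has it. In Hilbert spaces the class is larger and contains all solvable groups. For solvable groups, the mean ergodic theorem therefore holds along left as well as right \Folner sequences, which answers a question of Bj\"orklund and Fish. Contraction in Hilbert spaces fails for the Grigorchuk group, and for a finitely presented elementary amenable group.
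\end{abstract}

\section{Introduction}

Let an amenable group $\G$ act by linear isometries on a Banach space $X$. The \textbf{orbitope} $\Pi(x)$ of a vector $x$ is the closed convex hull of its orbit. If it is weakly compact, it contains exactly one invariant element $\bar x$. To approximate this element, one chooses a \Folner sequence $(\A_n)$ and computes
\[
  \F_n x\;:=\;\frac{1}{|\A_n|}\int_{\A_n}\phi x\,|d\phi|\;.
\]
We say that $\Pi(x)$ \textbf{contracts} if
\begin{equation}\label{eq:contract}
  \sup\nolimits_{z\in\Pi(x)}\|\F_n z-\bar x\|\;\xrightarrow{n\to\infty}\;0\;,
\end{equation}
or equivalently, if the diameter of $\F_n\Pi(x)$ tends to zero. Our question is which groups contract all their weakly compact orbitopes, and whether the answer depends on the type of space. This section describes the results. Earlier work is discussed in Section~\ref{sec:related}.

\head{Problem sketch}
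Property \eqref{eq:contract} comes from the study of invariant optimization by Orbanz \cite{Orbanz}. If $x$ minimizes an invariant, convex and lower semi-continuous function, so does every point of $\Pi(x)$, and an algorithm may return any of them. Contraction means that one average, chosen in advance, moves all these minimizers close to the invariant one.

Theorem 10 in \cite{Orbanz} states that \eqref{eq:contract} holds for all amenable groups. In that generality it is not correct. Let the group $\mathbb{S}$ of finitely supported permutations of $\N$ act on $\ell_2(\N)$, and let $\A_n$ consist of the permutations of $\{1,\ldots,n\}$. The orbit of a standard basis vector $x=e_1$ is the whole basis, and $\bar x=0$. However,
\begin{equation}\label{eq:sym}
  \F_n e_{n+1}\;=\;e_{n+1}\qquad\text{for every }n\;.
\end{equation}
For abelian groups, on the other hand, $\F_n\phi x=\phi\F_n x$, and \eqref{eq:contract} is just the mean ergodic theorem. In general, $\F_n\phi x$ is as far from $\bar x$ as the average of $x$ over $\phi^{-1}\A_n\phi$. The problem is to control all conjugates of a \Folner set at once.

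\head{Approach}
We measure failure of \eqref{eq:contract} by a seminorm $\rho$ that does not depend on the \Folner sequence. To show that $\rho$ vanishes, we pass from $\G$ to a quotient $\G/\HH$. In Banach spaces, we do so by replacing $x$ with an $\HH$-invariant element of its orbitope. In Hilbert spaces there is another way. A nonlinear map, which behaves like the absolute value of a function, takes $X$ into a second Hilbert space on which $\HH$ acts trivially. This is useful even if $X$ has no non-zero $\HH$-invariant vector.

\head{Result summary}
A countable group is \textbf{ICC} if it is non-trivial and every element but the identity has an infinite conjugacy class. We show the following for amenable groups.
\begin{itemize}
\item A countable group contracts all weakly compact orbitopes if and only if it has no ICC quotient (Theorem~\ref{thm:countable}). For finitely generated groups, this means the group is virtually nilpotent.
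\item Every connected group, and more generally every almost connected group, contracts all weakly compact orbitopes (Theorem~\ref{thm:connected}).
\item Every solvable group, discrete or not, contracts all orbitopes in Hilbert spaces (Theorem~\ref{thm:hilbert} and Corollary~\ref{cor:solvable}).
\item The Grigorchuk group and the Houghton groups have orbitopes in Hilbert spaces whose radius around $\bar x$ is not reduced by any average (Theorem~\ref{thm:examples}).
\end{itemize}
These results can also be read as ergodic theorems. Our sets $\A_n$ are almost invariant under multiplication from the left, whereas the classical proof that $\F_nx\to\bar x$ in norm needs multiplication from the right. The orbitope of $x$ contracts precisely if $\F_n x\to\bar x$ holds along \emph{every} left \Folner sequence. Bj\"orklund and Fish \cite{BF} proved such convergence in Hilbert spaces for countable groups without ICC quotients, and asked whether it fails for every countable amenable ICC group. The answer is no, since there are solvable ICC groups. It becomes yes if Hilbert spaces are replaced by reflexive spaces.

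\head{Applications}
In Section~\ref{sec:application}, we average a probability distribution that has been subjected to an unknown, possibly random, transformation. For solvable groups, the effect of that transformation vanishes uniformly in the maximum mean discrepancy of any bounded continuous invariant kernel. If the distribution is dominated by an invariant one, the same holds in total variation.

\section{Notation and terminology}

All groups are locally compact, second-countable, Hausdorff and amenable. Subgroups are closed, so subgroups and quotients inherit these properties. Countable groups are discrete. We write $e$ for the identity of $\G$, $|\cdot|$ for left Haar measure, $\Prob(\G)$ for the Borel probability measures, and $\G^\circ$ for the identity component. The group is \textbf{almost connected} if $\G/\G^\circ$ is compact.

\head{Convention}
Actions on Banach spaces are linear, isometric and continuous. Scalars may be real or complex. The subspace of vectors fixed by a subgroup $\HH$ is $X_\HH$. A sequence $(z_n)$ is \textbf{almost invariant} if it is bounded and $\|\phi z_n-z_n\|\to0$ for each $\phi\in\G$.

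\topic{Kernels}
Suppose $\G$ acts on a set $\Omega$. A positive definite kernel $\kappa$ on $\Omega$ is \textbf{diagonally invariant} if $\kappa(\phi\omega,\phi\upsilon)=\kappa(\omega,\upsilon)$. In that case, $\phi\kappa(\omega,\cdot):=\kappa(\phi\omega,\cdot)$ preserves inner products, and extends to an action on the reproducing kernel Hilbert space of $\kappa$. It is continuous if $\kappa$ and the action on $\Omega$ are.

\section{The basic objects}\label{sec:basic}

\subsection{Averages and invariant elements}

Each $\mu\in\Prob(\G)$ defines an \textbf{average} $\mu x:=\int\phi x\,\mu(d\phi)$. This operator has norm at most $1$ and maps every orbitope into itself. A \textbf{\Folner sequence} consists of compact sets $\A_n$ of positive measure such that $|\phi\A_n\,\triangle\,\A_n|/|\A_n|\to0$, uniformly for $\phi$ in compact sets. Along with $\F_n$, we use the reflected average
\[
  \Fr_n x\;:=\;\frac{1}{|\A_n|}\int_{\A_n}\phi^{-1}x\,|d\phi|\;.
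\]
In operator norm, the two satisfy
\begin{equation}\label{eq:folner}
  \max\bigl\{\|\phi\F_n-\F_n\|,\,\|\Fr_n\phi-\Fr_n\|\bigr\}\;\leq\;|\phi\A_n\,\triangle\,\A_n|/|\A_n|\;.
\end{equation}

\begin{fact}[Eberlein \cite{Eberlein}; see also {\cite[Ch.~2]{Krengel}}]\label{fact:eberlein}
The vectors with weakly compact orbitope form a closed invariant subspace. Suppose it is all of $X$, and let $\HH$ be a subgroup of $\G$. The closed convex hull of $\HH x$ then contains exactly one $\HH$-invariant element $\E_\HH x$. The map $\E_\HH$ is a linear projection onto $X_\HH$ of norm at most $1$. Its kernel is the closed span of $\{\phi z-z\,|\,\phi\in\HH,z\in X\}$.
\end{fact}

By passing to this subspace, we assume from now on that all orbitopes in $X$ are weakly compact. That is automatic if $X$ is reflexive. We write $\bar x:=\E_\G x$.

\subsection{The residual}

The \textbf{residual} of $x$ is the smallest radius to which averages can reduce its orbitope,
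\[
  \rho(x)\;:=\;\inf_{\mu\in\Prob(\G)}\;\sup_{z\in\Pi(x)}\|\mu z-\bar x\|
  \;=\;\inf_{\mu\in\Prob(\G)}\;\sup_{\phi\in\G}\|\mu\phi x-\bar x\|\;.
\]

\begin{proposition}\label{prop:residual}
(i) For every \Folner sequence,
\[
  \lim_n\sup_{z\in\Pi(x)}\|\F_nz-\bar x\|\;=\;\lim_n\sup_{z\in\Pi(x)}\|\Fr_nz-\bar x\|\;=\;\rho(x)\;.
\]
(ii) The residual is the maximum of $\limsup_n\|z_n-\bar x\|$ over all almost invariant sequences $(z_n)$ in $\Pi(x)$.\\[.3em]
(iii) It is also the maximum of $\limsup_n\|\F_nx-\bar x\|$ over all \Folner sequences.
\end{proposition}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

Thus $\Pi(x)$ contracts if and only if $\rho(x)=0$. By (ii), this is also a stability property: points of $\Pi(x)$ that are nearly invariant must be near $\bar x$. We use three rules to compute residuals.

\begin{lemma}\label{lem:rules}
(i) The residual is a seminorm, and $\rho(x)\leq\|x-\bar x\|\leq2\|x\|$.\\[.3em]
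(ii) If $\HH$ is normal, the actions of $\G$ and of $\G/\HH$ on $X_\HH$ have the same residual.\\[.3em]
(iii) If $\nu\in\Prob(\G)$ is invariant under conjugation, then $\rho(\nu x)=\rho(x)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:basic}.\end{proof}

We say that $\G$ \textbf{contracts in Banach spaces} if every weakly compact orbitope of every action contracts. It \textbf{contracts in Hilbert spaces} if this is true for actions on Hilbert spaces. By (ii), both properties pass to quotients.

\section{Contraction I: Banach spaces}\label{sec:banach}

\subsection{Countable groups}

Lemma~\ref{lem:rules}(iii) suggests a sufficient condition. Call a group \textbf{centered} if each of its non-trivial quotients carries a conjugation-invariant probability measure other than $\delta_e$.

\begin{example}
(i) Compact groups are centered, as Haar measure shows.\\[.2em]
(ii) So are abelian and nilpotent groups. Here one can use a point mass in the center.\\[.2em]
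(iii) On a countable group, the conjugation-invariant probability measures are the mixtures of uniform distributions on finite conjugacy classes. Such a group is hence centered if and only if it has no ICC quotient. These groups are also called FC-hypercentral. The finitely generated ones are precisely the finitely generated virtually nilpotent groups \cite{DM,McLain}.
\end{example}

\begin{proposition}\label{prop:centered}
Every centered group contracts in Banach spaces.
\end{proposition}
\begin{proof}See Appendix~\ref{app:banach}.\end{proof}

For countable groups, the condition is also necessary.

\begin{theorem}\label{thm:countable}
If $\G$ is countable, the following are equivalent:\\[.3em]
(i) $\G$ contracts in Banach spaces.\\[.3em]
(ii) For every action on a reflexive space, every vector $x$ and every \Folner sequence, $\F_nx\to\bar x$ in norm.\\[.3em]
(iii) $\G$ has no ICC quotient.\\[.3em]
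If they fail, some action on a reflexive space has a unit vector $x$ with $\bar x=0$ and $\rho(x)=1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:banach}.\end{proof}

\subsection{Connected groups}

The proof of Theorem~\ref{thm:countable} uses conjugation to send all non-trivial elements of a finite set to infinity. A connected set containing $e$ cannot be separated from $e$ in this way. If conjugation stretches it, some elements very close to $e$ are moved to a moderate distance, and these force additional invariance.

\begin{theorem}\label{thm:connected}
Every almost connected amenable group contracts in Banach spaces.
\end{theorem}
\begin{proof}See Appendix~\ref{app:banach}.\end{proof}

\begin{example}
(i) The theorem covers the location-scale group of maps $t\mapsto at+b$, $a>0$, as well as Euclidean motion groups and groups of invertible real upper-triangular matrices.\\[.2em]
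(ii) The connected solvable group $\R^2\rtimes\R$, where $t$ acts as $\mathrm{diag}(e^t,e^{-t})$, has a cocompact lattice $\Z^2\rtimes\Z$ that is not virtually nilpotent. Contraction in Banach spaces therefore does not pass to cocompact lattices.
\end{example}

\section{Contraction II: Hilbert spaces}\label{sec:hilbert}

\subsection{Tools: Duality and absolute values}

In a Hilbert space, we can test for contraction by pairing the orbit with almost invariant vectors.

\begin{lemma}\label{lem:dual}
If $X$ is a Hilbert space, $\Pi(x)$ contracts if and only if
\[
  \sup\nolimits_{\phi\in\G}|\ip{\phi x-\bar x,v_n}|\;\to\;0\qquad\text{for every almost invariant sequence $(v_n)$ in }X\;.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:hilbert}.\end{proof}

For the second tool, picture an abelian normal subgroup $\HH$ that acts on a space of functions by multiplication with phases. Taking absolute values makes this action trivial and can only increase inner products. The next lemma does the same for any normal subgroup.

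\begin{lemma}\label{lem:abs}
Let $\G$ act on a separable complex Hilbert space $X$, and let $\HH$ be a normal subgroup. There are a real Hilbert space $X'$, an action of $\G/\HH$ on $X'$, and a map $x\mapsto[x]$ from $X$ to $X'$ with the following properties.\\[.3em]
(i) For all $x,y\in X$ and $\phi\in\G$,
\[
  [\phi x]=\phi[x]\;,\qquad\|[x]\|=\|x\|\;,\qquad|\ip{x,y}|\leq\ip{[x],[y]}\;.
\]
In particular, $\|[x]-[y]\|\leq\|x-y\|$.\\[.3em]
(ii) If $\HH$ is centered and $X_\HH=\{0\}$, then $[v_n]\to0$ weakly for every almost invariant sequence $(v_n)$ in $X$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:hilbert}.\end{proof}

\subsection{Solvable groups}

\begin{theorem}\label{thm:hilbert}
Let $\HH$ be a centered normal subgroup of $\G$. Then $\G$ contracts in Hilbert spaces if and only if $\G/\HH$ does.
\end{theorem}
\begin{proof}
We have already noted that contraction passes to quotients. Suppose $\G/\HH$ contracts in Hilbert spaces, and let $\G$ act on a Hilbert space $X$. Since we can complexify and restrict to the closed span of an orbit, we may assume $X$ is complex and separable. The subspace $X_\HH$ and its orthocomplement are invariant. By Lemma~\ref{lem:rules}, $\rho$ is a seminorm that vanishes on $X_\HH$. We may hence assume $X_\HH=\{0\}$, so that $\bar x=0$ for all $x$.

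Fix $x$ and an almost invariant sequence $(v_n)$. Let $w\in X'$ be the invariant element in the orbitope of $[x]$. By Lemma~\ref{lem:abs}(i), the sequence $([v_n])$ is almost invariant, and
\[
  \sup_\phi|\ip{\phi x,v_n}|\;\leq\;\sup_\phi\,\ip{\phi[x],[v_n]}
  \;\leq\;\sup_\phi|\ip{\phi[x]-w,[v_n]}|\,+\,|\ip{w,[v_n]}|\;.
\]
The first term on the right tends to zero by Lemma~\ref{lem:dual}, applied to the action of $\G/\HH$ on $X'$. The second does so by Lemma~\ref{lem:abs}(ii). Applying Lemma~\ref{lem:dual} to $X$ shows that $\Pi(x)$ contracts.
\end{proof}

The hypothesis concerns only conjugation within $\HH$. It does not restrict how $\G$ acts on $\HH$, which is why the theorem reaches beyond centered groups.

\begin{corollary}\label{cor:solvable}
(i) If $\G$ has normal subgroups $\{e\}=\HH_0\subset\ldots\subset\HH_k=\G$ such that each $\HH_{i+1}/\HH_i$ is centered, it contracts in Hilbert spaces. This includes all virtually solvable groups, and all finitely generated amenable linear groups.\\[.3em]
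(ii) Any amenable $\G$ contracts in Hilbert spaces if and only if $\G/\G^\circ$ does.
\end{corollary}
\begin{proof}See Appendix~\ref{app:hilbert}.\end{proof}

\begin{example}
The lamplighter group $(\Z/2\Z)\wr\Z$ and the affine group $\mathbb{Q}\rtimes\mathbb{Q}^\times$ are solvable and ICC. For every unitary action of either group, $\F_nx\to\bar x$ holds in norm along every left \Folner sequence. This answers the question in \cite[\S1.5]{BF}. By Theorem~\ref{thm:countable}, both groups have actions on reflexive spaces for which the same statement is false.
\end{example}

\subsection{Finitely generated groups that do not contract}

In \eqref{eq:sym}, every finite subset of $\mathbb{S}$ fixes some point on the orbit of $x$. For a finitely generated group, this can only happen if $x$ is invariant. It is still possible for an orbit to contain an almost invariant sequence. A permutation $\phi$ of $\N$ has \textbf{bounded displacement} if $\sup_i|\phi(i)-i|<\infty$.

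\begin{theorem}\label{thm:examples}
Let $\G$ be either\\[.3em]
(i) a countable amenable group of permutations of $\N$ that contains $\mathbb{S}$ and whose elements have bounded displacement, or\\[.3em]
(ii) the first Grigorchuk group.\\[.3em]
Then some action of $\G$ on a Hilbert space has a unit vector $x$ with $\bar x=0$ whose orbit contains an almost invariant sequence. In particular, $\rho(x)=1$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:hilbert}.\end{proof}

\begin{example}
(i) The $m$th Houghton group consists of those permutations of $\N$ that, outside a finite set, translate each residue class modulo $m$ by a multiple of $m$. It contains $\mathbb{S}$ as a normal subgroup with quotient $\Z^{m-1}$, so it is elementary amenable and satisfies (i). It is finitely generated for $m\geq2$ and finitely presented for $m\geq3$ \cite{Brown}.\\[.2em]
(ii) The Grigorchuk group is finitely generated, residually nilpotent, and of subexponential growth \cite[Ch.~VIII]{delaHarpe}. These properties therefore cannot replace solvability in Corollary~\ref{cor:solvable}.
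\end{example}

\begin{remark*}
We do not have an algebraic description of all countable groups that contract in Hilbert spaces. We also do not know whether solvable groups contract in all uniformly convex spaces.
\end{remark*}

\section{Application: Group families}\label{sec:application}

Let $\G$ act continuously on a Polish space $\Omega$, and let $P$ be a probability measure on $\Omega$. The image measures $\phi_*P$ form the group family of $P$. Following \cite{Orbanz}, we denote the closure of its convex hull by $\Pi_{\mathrm{TV}}(P)$ if it is taken in total variation, and by $\Pi_{\mathrm{D}}(P)$ if it is taken in convergence in distribution. If an observation has law $Q$, transforming it by an independent uniform element of $\A_n$ results in the law $\F_nQ$.

A bounded continuous kernel $\kappa$ defines the mean embedding $m(Q):=\int\kappa(\omega,\cdot)Q(d\omega)$, and the maximum mean discrepancy $\mathrm{MMD}(Q,Q'):=\|m(Q)-m(Q')\|$.

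\begin{corollary}\label{cor:families}
Let $\G$ contract in Hilbert spaces, for instance because it is solvable.\\[.3em]
(i) If $\lambda$ is an invariant $\sigma$-finite measure, all orbitopes in $\LL_p(\lambda)$ contract for $1<p<\infty$. If $\lambda$ is finite, this also holds for $p=1$.\\[.3em]
(ii) If $P$ is absolutely continuous with respect to an invariant probability measure, there is an invariant probability measure $\bar P$ such that
\[
  \sup\{\|\F_nQ-\bar P\|_{\mathrm{TV}}\,|\,Q\in\Pi_{\mathrm{TV}}(P)\}\;\to\;0\;.
\]
(iii) If $\kappa$ is bounded, continuous and diagonally invariant, every $P$ satisfies
\[
  \sup\{\mathrm{MMD}(\F_nQ,\F_nQ')\,|\,Q,Q'\in\Pi_{\mathrm{D}}(P)\}\;\to\;0\;.
\]
Conversely, a group for which (iii) always holds contracts in Hilbert spaces.
\end{corollary}
\begin{proof}See Appendix~\ref{app:application}.\end{proof}

\section{Related work}\label{sec:related}

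\noindent\emph{Orbitopes} were named by Sanyal, Sottile and Sturmfels \cite{SSS}, who consider compact groups in finite dimensions. Our setting and property \eqref{eq:contract} are taken from \cite{Orbanz}. The proof of Theorem 10 there estimates $\|\F_n(z-z')\|$ by a quantity that depends on the pair $z,z'$, and so does not bound the diameter of $\F_n\Pi(x)$. The existence of invariant minimizers is not affected by this. Dantas and Doucha \cite{DD} study a different geometric property of closed convex hulls of orbits, namely whether $x$ is an extreme point, and relate it to invariant strictly convex norms.

\topic{Left and right \Folner sequences}
The closest earlier work is that of Bj\"orklund and Fish \cite{BF}, on unitary actions of countable groups. Their firm strong sequences are sequences of averages that converge uniformly on each orbit. Proposition~\ref{prop:residual} is a quantitative Banach space version of their transfer principle (Proposition 1.1), and Proposition~\ref{prop:centered} extends their Theorem 1.3, which also rests on finite conjugacy classes. They show that convergence along left \Folner sequences can fail for $\mathbb{S}$. The mechanism is a subgroup of infinite index that contains a conjugate of every finite set, which a finitely generated group cannot have. They had no example of an amenable ICC group for which convergence always holds. We are not aware of a later one, nor of an earlier finitely generated counterexample. Other consequences of the difference between left and right appear in \cite{FGH,AK}.

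\topic{Theorem~\ref{thm:countable}}
Absence of ICC quotients also characterizes the countable Choquet--Deny groups \cite{FHTV}. The extreme point argument in the proof of Proposition~\ref{prop:centered} is of the type used by Choquet and Deny \cite{CD}. Our counterexample is built from a compact family of finite sets, like Schreier's classical counterexample to the Banach--Saks property. It is also related to the construction of weakly almost periodic functions from thin sets by Rudin \cite{Rudin} and Chou \cite{Chou}.

\topic{Theorem~\ref{thm:connected}}
That a vector fixed by one subgroup is often fixed by a larger normal subgroup is known as the Mautner phenomenon, see Moore \cite{Moore}. Steps $2^\circ$, $5^\circ$ and $6^\circ$ of our proof are arguments of this kind. We include them because our spaces need not be Hilbert spaces.

\topic{Theorem~\ref{thm:hilbert}}
If $\HH$ is abelian, $\ip{[x],[y]}$ is the Hellinger affinity of the spectral measures of $x$ and $y$. Passing from almost invariant vectors to almost invariant spectral measures is a standard device in the study of relative property (T) \cite{Burger,CT}. There, the aim is usually to rule out such measures. Here they may exist, and we use their square roots as vectors in a representation of the quotient.

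\appendix

\section{Proofs for Section~\ref{sec:basic}}\label{app:basic}

\begin{proof}[Proof of Proposition~\ref{prop:residual}]
Abbreviate $r(\mu):=\sup_{z\in\Pi(x)}\|\mu z-\bar x\|$, so that $\rho(x)=\inf_\mu r(\mu)$. In particular, $r(\F_n)$ and $r(\Fr_n)$ are at least $\rho(x)$.

\step1 Let $(z_n)$ be almost invariant in $\Pi(x)$. For each $\mu$, dominated convergence gives $\|\mu z_n-z_n\|\to0$, and hence $\limsup\|z_n-\bar x\|\leq r(\mu)$. Thus $\limsup\|z_n-\bar x\|\leq\rho(x)$.

\step2 Choose $\psi_n\in\G$ with $\|\F_n\psi_nx-\bar x\|\geq r(\F_n)-1/n$. By \eqref{eq:folner}, $(\F_n\psi_nx)$ is an almost invariant sequence in $\Pi(x)$. Step $1^\circ$ shows that both $r(\F_n)$ and $\|\F_n\psi_nx-\bar x\|$ converge to $\rho(x)$. This proves (ii), and (i) for $\F_n$.

\step3 Right translation multiplies Haar measure by a constant. Therefore $(\A_n\psi_n)$ is a \Folner sequence, and the average of $x$ over $\A_n\psi_n$ is $\F_n\psi_nx$. The value $\rho(x)$ in (iii) is hence attained, and by (i) it cannot be exceeded.

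\step4 For each $\mu$, \eqref{eq:folner} and dominated convergence show $\|\Fr_n\mu-\Fr_n\|\to0$. All $z\in\Pi(x)$ satisfy
\[
  \|\Fr_nz-\bar x\|\;\leq\;\|\Fr_n(\mu z-\bar x)\|+\|\Fr_n\mu-\Fr_n\|\,\|x\|\;.
\]
It follows that $\limsup r(\Fr_n)\leq r(\mu)$, which completes (i).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
By Proposition~\ref{prop:residual}(i), $\rho$ is the pointwise limit of the seminorms $x\mapsto\sup_\phi\|\F_n\phi x-\bar x\|$. Choosing $\mu=\delta_e$ gives the bound in (i). The two actions in (ii) have the same orbitopes and the same almost invariant sequences, so Proposition~\ref{prop:residual}(ii) applies.

In (iii), we have $\Pi(\nu x)\subset\Pi(x)$. Both sets hence have the same invariant element, and $\rho(\nu x)\leq\rho(x)$. Since $\nu$ commutes with the action, $(\mu*\nu)\phi x=\mu\phi\nu x$ holds for all $\mu$ and $\phi$. This gives the reverse inequality.
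\end{proof}

\section{Proofs for Section~\ref{sec:banach}}\label{app:banach}

\begin{proof}[Proof of Proposition~\ref{prop:centered}]
Fix $x$, and let $\mathcal{N}$ be the set of normal subgroups $\HH$ with $\rho(\E_\HH x)=\rho(x)$. It contains $\{e\}$.

\step1 Let $(\HH_i)$ be a chain in $\mathcal{N}$, and $\HH$ the closure of its union. The net $\E_{\HH_i}y$ is eventually equal to $\E_\HH y$ if $y\in X_\HH$, and also if $y=\phi z-z$ with $\phi\in\bigcup_i\HH_i$. By Fact~\ref{fact:eberlein}, such vectors span a dense subspace. Hence $\E_{\HH_i}x\to\E_\HH x$, and $\HH\in\mathcal{N}$ since $\rho$ is continuous.

By Zorn's lemma, $\mathcal{N}$ has a maximal element $\HH$. Replacing $\G$, $X$ and $x$ by $\G/\HH$, $X_\HH$ and $\E_\HH x$ does not change the residual. Since $\E_\K\E_\HH=\E_\K$ for $\K\supset\HH$, we may assume that $\{e\}$ is the only element of $\mathcal{N}$. It suffices to show that $\G$ is then trivial.

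\step2 If it is not, choose a conjugation-invariant $\nu\neq\delta_e$ in $\Prob(\G)$. The closed subgroup $\K$ generated by its support is normal and non-trivial. The vectors $x_k:=k^{-1}\sum_{j=1}^k\nu^{*j}x$ lie in the closed convex hull of $\K x$, and so have a weak cluster point. By the mean ergodic theorem for a single contraction \cite[Theorem 2.1.1]{Krengel}, they converge in norm to some $y$ with $\nu y=y$. Lemma~\ref{lem:rules} shows $\rho(x_k)=\rho(x)$, and hence $\rho(y)=\rho(x)$.

\step3 Since $\nu$ commutes with the action, it fixes every point of $\Pi(y)$. Let $z$ be an extreme point of $\Pi(y)$. As $z=\int\phi z\,\nu(d\phi)$, extremality implies
\[
  z\;=\;\nu(B)^{-1}\int_B\phi z\,\nu(d\phi)\qquad\text{whenever }\nu(B)>0\;.
\]
Shrinking $B$ to a point of the support shows that this point fixes $z$. Thus $z\in X_\K$, and $y\in X_\K$ by the Krein--Milman theorem. It follows that $y=\E_\K x$, so $\K\in\mathcal{N}$, a contradiction.
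\end{proof}

To obtain a reflexive space in Theorem~\ref{thm:countable}, we use interpolation.

\begin{fact}[Davis, Figiel, Johnson and Pe{\l}czy\'nski {\cite[Lemma 1]{DFJP}}]\label{fact:dfjp}
Let $W$ be a weakly compact, convex and symmetric subset of a real Banach space $X$ with unit ball $B$. Let $\|\cdot\|_k$ be the Minkowski functional of $2^kW+2^{-k}B$, and set $\|y\|_V^2:=\sum_{k\geq1}\|y\|_k^2$. Then $V:=\{y\in X\,|\,\|y\|_V<\infty\}$ is a reflexive Banach space, its unit ball contains $W$, and the inclusion $V\to X$ is continuous.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:countable}]
Proposition~\ref{prop:centered} shows (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is immediate. Suppose (iii) fails. We construct the vector $x$ in the final statement, which violates (ii) by Proposition~\ref{prop:residual}(iii). By Lemma~\ref{lem:rules}(ii), we may assume $\G$ itself is ICC.

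\step1 Let $C\subset\G\setminus\{e\}$ and $D\subset\G$ be finite. The elements $\psi$ for which $\psi^{-1}C\psi$ meets $D$ form a finite union of cosets of centralizers of elements of $C$. These centralizers have infinite index, and finitely many cosets of subgroups of infinite index cannot cover a group \cite{Neumann}. Hence $\psi^{-1}C\psi\cap D=\varnothing$ for some $\psi$.

Fix finite sets $B_1\subset B_2\subset\ldots$ with union $\G$. By induction, we can choose $\psi_1,\psi_2,\ldots$ such that the sets
\[
  D_n\;:=\;\psi_n^{-1}\bigl(B_n^{-1}B_n\setminus\{e\}\bigr)\psi_n
\]
are pairwise disjoint.

\step2 Call each set $\phi B_n\psi_n$, for $\phi\in\G$ and $n\in\N$, a \emph{line}. If distinct elements $\alpha,\beta$ lie on this line, then $\alpha^{-1}\beta\in D_n$, which determines $n$. Moreover, $\phi\in\alpha\psi_n^{-1}B_n^{-1}$. Only finitely many lines therefore contain both $\alpha$ and $\beta$.

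Let $\Omega$ be the closure of the set of lines in the compact space $\{0,1\}^\G$ of subsets of $\G$. If $\omega\in\Omega$ contains two distinct elements, it is in the closure of the finite set of lines through them, and so is itself a line. Thus every $\omega\in\Omega$ is a finite set.

\step3 The group acts on $\Omega$ by left multiplication, and hence on the space $\mathbf{C}(\Omega)$ of continuous real functions with the supremum norm. Define $x(\omega):=\mathbf{1}\{e\in\omega\}$, so that $(\phi x)(\omega)=\mathbf{1}\{\phi\in\omega\}$. If $\phi_1,\phi_2,\ldots$ enumerates $\G$, step $2^\circ$ shows that $\phi_kx\to0$ pointwise, and hence weakly by dominated convergence. The set $\G x\cup\{0\}$ is therefore weakly compact. By the Krein--\v{S}mulian theorem, so is $\Pi(x)$, and $\bar x=0$. For every $\mu\in\Prob(\G)$, however,
\begin{equation}\label{eq:lines}
  \|\mu\psi_nx\|_{\sup}\;\geq\;(\mu\psi_nx)(B_n\psi_n)\;=\;\mu(B_n)\;\xrightarrow{n\to\infty}\;1\;.
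\end{equation}

\step4 Apply Fact~\ref{fact:dfjp} to the convex hull $W$ of $\Pi(x)\cup-\Pi(x)$, and equip $V$ with the equivalent norm $\max\{\|\cdot\|_V,\|\cdot\|_{\sup}\}$. Since $W$ is invariant, so is this norm, and $x$ is a unit vector. Its orbitope in $V$ is contained in its orbitope in $\mathbf{C}(\Omega)$, so the invariant element is again $0$. By \eqref{eq:lines}, the residual of $x$ in $V$ is $1$.
\end{proof}

For connected groups we need some structure theory. Call an element $Y$ of a Lie algebra \emph{nilpotent} if $\ad Y$ is a nilpotent operator on that algebra.

\begin{fact}\label{fact:lie}
(i) An almost connected group has a largest compact normal subgroup. The quotient is a Lie group with finitely many components \cite[Ch.~IV]{MZ}.\\[.3em]
(ii) The quotient of a connected amenable Lie group by its solvable radical is compact and semisimple \cite[\S4.1]{Zimmer}.\\[.3em]
(iii) The largest nilpotent ideal of a real Lie algebra consists of those nilpotent elements that lie in the solvable radical \cite[\S3.8]{Varadarajan}.
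\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:connected}]
We first reduce to connected Lie groups, and then use induction on the dimension.

\step1 Haar measure on a compact normal subgroup $\K$ is invariant under conjugation by $\G$, so $\rho(x)=\rho(\E_\K x)$. By Fact~\ref{fact:lie}(i), we may assume $\G$ is a Lie group with finitely many components. Let $\nu$ be uniform on representatives $\gamma_1,\ldots,\gamma_m$ of these components. Suppose the theorem holds for $\G^\circ$, and let $\F_n^\circ$ be \Folner averages of $\G^\circ$. Then
\[
  \nu\F^\circ_n\phi\gamma_ix\;\to\;\nu\E_{\G^\circ}\gamma_ix\qquad\text{uniformly in }\phi\in\G^\circ\text{ and }i\leq m\;.
\]
The limit is a $\G$-invariant element of $\Pi(x)$, so it equals $\bar x$, and $\rho(x)=0$.

Now let $\G$ be a connected Lie group of dimension $d>0$, with Lie algebra $\mathfrak{g}$, and assume the result in smaller dimensions. We will find a vector $y$ with $\rho(x)\leq\rho(y)$ that is fixed by a normal subgroup of positive dimension. Lemma~\ref{lem:rules}(ii) and induction then give $\rho(y)=0$.

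\step2 We need two observations.

(a) If $(T_n)$ is unbounded in $\Ad(\G)$, then along a subsequence there are $Y_n\to0$ such that $T_nY_n$ converges to a non-zero nilpotent element. Indeed, we can choose $Y_n\to0$ with $\|T_nY_n\|=1$ along a subsequence, and assume $T_nY_n\to Y$. Since $\ad(T_nY_n)$ and $\ad Y_n$ have the same characteristic polynomial, that of $\ad Y$ is $t^d$.

(b) If elements $\phi_n$ fix a vector $y$, if $Z_n\to0$, and if $\Ad(\phi_n)Z_n\to Z$, then $\exp(tZ)$ fixes $y$ for all $t\in\R$. This holds because
\[
  \|\phi_n\exp(tZ_n)\phi_n^{-1}y-y\|\;=\;\|\exp(tZ_n)y-y\|\;\to\;0\;.
\]

\step3 By Proposition~\ref{prop:residual}(i), there are $\psi_n\in\G$ with $\|\Fr_n\psi_nx-\bar x\|\to\rho(x)$. Set $T_n:=\Ad(\psi_n^{-1})$. Pass to a subsequence along which either $T_n$ converges to a linear map $T$, or the conclusion of (a) holds. The set
\[
  \HH\;:=\;\{\phi\in\G\,|\,\Fr_n\psi_n(\phi z-z)\to0\text{ for all }z\in X\}
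\]
is a subgroup. It is closed since the operators $\Fr_n\psi_n$ are uniformly bounded. Define $y:=\E_\HH x$. By Fact~\ref{fact:eberlein}, $\Fr_n\psi_n(x-y)\to0$. As $\bar y=\bar x$, we obtain
\[
  \rho(x)\;=\;\lim\nolimits_n\|\Fr_n\psi_ny-\bar y\|\;\leq\;\rho(y)\;.
\]
Let $\mathfrak{s}$ be the Lie algebra of the stabilizer of $y$. We claim that
\begin{equation}\label{eq:visible}
  (Y_n)\text{ bounded and }T_nY_n\to Y\qquad\Longrightarrow\qquad Y\in\mathfrak{s}\;.
\end{equation}
For $t\in\R$, the elements $\phi_n:=\psi_n^{-1}\exp(tY_n)\psi_n$ converge to $\exp(tY)$. Since $\exp(tY_n)$ stays in a compact set, \eqref{eq:folner} shows
\[
  \Fr_n\psi_n(\phi_nz-z)\;=\;(\Fr_n\exp(tY_n)-\Fr_n)\psi_nz\;\to\;0\;.
\]
As $\phi_nz\to\exp(tY)z$, it follows that $\exp(tY)\in\HH$, which proves \eqref{eq:visible}.

\step4 Either $y$ is invariant, or $\mathfrak{s}$ contains a non-zero nilpotent element. If the conclusion of (a) holds, this follows from \eqref{eq:visible}. Otherwise $T_n\to T$, and $T\mathfrak{g}\subset\mathfrak{s}$ by \eqref{eq:visible}.

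If $\tr\ad Z=0$ for all $Z\in\mathfrak{g}$, then $\det T_n=1$, as $\G$ is connected. So $T$ is invertible, $\mathfrak{s}=\mathfrak{g}$, and $y$ is invariant. If not, choose $Z$ with $\tr\ad Z>0$. Then
\[
  \tr\ad(TZ)\;=\;\lim\nolimits_n\tr\ad(T_nZ)\;=\;\tr\ad Z\;>\;0\;.
\]
The elements $\phi_k:=\exp(kTZ)$ fix $y$ and satisfy $\det\Ad(\phi_k)\to\infty$. Applying (a) and then (b) to them yields a non-zero nilpotent element of $\mathfrak{s}$. Since we are done if $y$ is invariant, we assume such an element exists.

\step5 Let $\mathfrak{n}$ be the largest nilpotent ideal of $\mathfrak{g}$. A compact semisimple Lie algebra has no non-zero nilpotent elements. By Fact~\ref{fact:lie}(ii) and (iii), all nilpotent elements of $\mathfrak{g}$ are therefore in $\mathfrak{n}$, so $\mathfrak{s}\cap\mathfrak{n}\neq\{0\}$.

Choose a non-zero $Y\in\mathfrak{s}\cap\mathfrak{n}$ that lies as deep as possible in the lower central series of $\mathfrak{n}$. Then $Y$ is central in $\mathfrak{n}$. Otherwise, nilpotence would give some $Z\in\mathfrak{n}$ with $[Y,Z]\neq0$ and $[Y,[Y,Z]]=0$, and hence
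\[
  \Ad(\exp kY)(Z/k)\;=\;Z/k+[Y,Z]\;\xrightarrow{k\to\infty}\;[Y,Z]\;.
\]
By (b), $[Y,Z]$ would be in $\mathfrak{s}$, although it lies deeper in the series than $Y$.

\step6 The span $\mathfrak{a}$ of $\Ad(\G)Y$ is contained in the center of $\mathfrak{n}$, so it is abelian. It is also spanned by $\Ad(U)Y$, for any neighborhood $U$ of $e$. Indeed, if a linear functional $\ell$ vanishes on $\Ad(U)Y$, the analytic function $\phi\mapsto\ell(\Ad(\phi)Y)$ vanishes on the connected group $\G$. Each $Z\in\mathfrak{a}$ thus has the form $\sum_{i\leq d}t_i\Ad(\phi_i)Y$ with $\phi_i\in U$, and
\[
  \exp Z\;=\;\prod\nolimits_{i\leq d}\phi_i\exp(t_iY)\phi_i^{-1}\;.
\]
The function $\phi\mapsto\|\phi y-y\|$ is subadditive and symmetric, and vanishes at $\exp(t_iY)$. Therefore
\[
  \|\exp(Z)y-y\|\;\leq\;2d\,\sup\nolimits_{\phi\in U}\|\phi y-y\|\;.
\]
Shrinking $U$ shows that $\exp Z$ fixes $y$. The closure of $\exp\mathfrak{a}$ is the normal subgroup required in step $1^\circ$.
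\end{proof}

\section{Proofs for Section~\ref{sec:hilbert}}\label{app:hilbert}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
If $(v_n)$ is almost invariant and $\mu\in\Prob(\G)$, then
\[
  |\ip{\phi x-\bar x,v_n}|\;\leq\;\|\mu\phi x-\bar x\|\,\|v_n\|+\|x\|\int\|\psi v_n-v_n\|\,\mu(d\psi)\;.
\]
The integral tends to zero. The upper limit of the supremum over $\phi$ is hence at most $\rho(x)\sup_n\|v_n\|$, which shows the condition is necessary. Conversely, let $(z_n)$ be almost invariant in $\Pi(x)$, and set $v_n:=z_n-\bar x$. Since $z_n$ is in the closed convex hull of the orbit,
\[
  \|v_n\|^2\;=\;\ip{z_n-\bar x,v_n}\;\leq\;\sup\nolimits_\phi|\ip{\phi x-\bar x,v_n}|\;.
\]
If the right-hand side always tends to zero, Proposition~\ref{prop:residual}(ii) gives $\rho(x)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abs}]
We may assume $X\neq\{0\}$. Let $\mathcal{Z}$ be the center of the von Neumann algebra generated by the action of $\HH$. As an abelian von Neumann algebra on a separable space, it can be identified with $\LL_\infty(\lambda)$ for a probability measure $\lambda$ \cite[\S III.1]{Takesaki}.

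\step1 For $x\in X$, the functional $a\mapsto\ip{ax,x}$ on $\mathcal{Z}$ is positive and normal. There is hence a unique non-negative $[x]\in\LL_2(\lambda)$ with $\ip{ax,x}=\int a[x]^2d\lambda$ for all $a\in\mathcal{Z}$. Substituting $a^*a$ shows
\begin{equation}\label{eq:module}
  \|a[x]\|\;=\;\|ax\|\qquad\text{for }a\in\mathcal{Z}\;.
\end{equation}
Let $X'$ be the closed real span of the functions $[x]$.

\step2 Non-negative functions $f,g\in\LL_2(\lambda)$ satisfy $\ip{f,g}=\inf\sum_i\|\mathbf{1}_{B_i}f\|\,\|\mathbf{1}_{B_i}g\|$, where the infimum runs over finite measurable partitions. Indeed, each sum is at least $\ip{f,g}$ by the Cauchy--Schwarz inequality, with equality if $f$ and $g$ are constant on each $B_i$. This proves the identity for simple functions. It extends by density, since replacing $f$ by $f'$ changes each sum by at most $\|f-f'\|\,\|g\|$, and similarly for $g$. With \eqref{eq:module}, we obtain
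\begin{equation}\label{eq:affinity}
  \ip{[x],[y]}\;=\;\inf\sum\nolimits_i\|p_ix\|\,\|p_iy\|\;,
\end{equation}
where the infimum runs over finite families of projections $p_i\in\mathcal{Z}$ with sum $1$. Since $\ip{x,y}=\sum_i\ip{p_ix,p_iy}$, this implies $|\ip{x,y}|\leq\ip{[x],[y]}$. As $\|[x]\|=\|x\|$, expanding squares gives $\|[x]-[y]\|\leq\|x-y\|$.

\step3 Since $\HH$ is normal, conjugation by $\phi\in\G$ maps $\mathcal{Z}$ onto itself, and permutes the families in \eqref{eq:affinity}. Hence $\ip{[\phi x],[\phi y]}=\ip{[x],[y]}$. The rule $\phi[x]:=[\phi x]$ is therefore well-defined, and extends to an action on $X'$ by linear isometries. This action is continuous, because $\|\phi[x]-[x]\|\leq\|\phi x-x\|$. Elements $\phi\in\HH$ commute with $\mathcal{Z}$, so $[\phi x]=[x]$, and the action factors through $\G/\HH$. This proves (i).

\step4 For (ii), let $f\in X'$ be a weak cluster point of the bounded sequence $([v_n])$. We must show $f=0$. Let $p\in\mathcal{Z}$ be the projection $\mathbf{1}\{f\neq0\}$. The subspace $pX$ is $\HH$-invariant. Let $\K$ be the kernel of the action of $\HH$ on $pX$.

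Suppose $\K\neq\HH$. Then $\HH/\K$ carries a conjugation-invariant probability measure $\nu\neq\delta_e$. The operator $\phi p$ depends only on the coset $\phi\K$, so we can define $a:=\int\phi p\,\nu(d\phi)$, as a strong integral. This operator is in the von Neumann algebra generated by $\HH$, and commutes with $\HH$. Thus $a\in\mathcal{Z}$. By \eqref{eq:module} and dominated convergence,
\[
  \|(a-p)[v_n]\|\;=\;\|(a-p)v_n\|\;\leq\;\int\|p(\phi v_n-v_n)\|\,\nu(d\phi)\;\to\;0\;.
\]
It follows that $(a-p)f=0$, and hence $ap=p$. Every $u\in pX$ then satisfies
\[
  \int\|\phi u-u\|^2\,\nu(d\phi)\;=\;2\|u\|^2-2\,\mathrm{Re}\,\ip{au,u}\;=\;0\;.
\]
The support of $\nu$ therefore acts trivially on $pX$, which contradicts $\nu\neq\delta_e$. We conclude that $\K=\HH$, so $pX\subset X_\HH=\{0\}$, and $f=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:solvable}]
For (i), apply Theorem~\ref{thm:hilbert} to the normal subgroup $\HH_{i+1}/\HH_i$ of $\G/\HH_i$, for $i=k-1,\ldots,0$. A virtually solvable group has a closed solvable normal subgroup of finite index. The closures of the derived subgroups of this subgroup provide a chain as in (i), with abelian or finite factors. Finitely generated amenable linear groups are virtually solvable \cite{Tits}.

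For (ii), Fact~\ref{fact:lie} provides topologically characteristic subgroups $\K\subset\HH$ of $\G^\circ$ such that $\K$ and $\G^\circ/\HH$ are compact and $\HH/\K$ is solvable. Refining by the closed derived series gives a finite chain of normal subgroups of $\G$ from $\{e\}$ to $\G^\circ$, with compact or abelian factors. Theorem~\ref{thm:hilbert} applies to each factor in turn.
\end{proof}

In both cases of Theorem~\ref{thm:examples}, the value $\rho(x)=1$ follows from Proposition~\ref{prop:residual}(ii), once we have found the almost invariant sequence.

\begin{proof}[Proof of Theorem~\ref{thm:examples}(i)]
Let $\G$ act on real sequences by $(\phi\omega)_i:=\omega_{\phi^{-1}(i)}$. Set $\omega_i:=0$ for $i\leq0$, and define the energy $\mathcal{E}(\omega):=\sum_{i\geq1}(\omega_i-\omega_{i-1})^2$.

\step1 If $\phi$ moves no index by more than $d$, then $|(\phi\omega)_i-\omega_i|\leq\sum_{|j-i|\leq d}|\omega_j-\omega_{j-1}|$. The triangle inequality in $\ell_2$ gives
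\begin{equation}\label{eq:energy}
  \|\phi\omega-\omega\|_2^2\;\leq\;(2d+1)^2\,\mathcal{E}(\omega)\;.
\end{equation}

\step2 Let $\theta$ be the concatenation of the blocks
\[
  t_k\;:=\;2^{-k}\cdot(1,2,\ldots,2^k,2^k-1,\ldots,1,0)\qquad\text{for }k=1,2,\ldots
\]
Block $t_k$ consists of $2^{k+1}$ steps of size $2^{-k}$, and so contributes $2^{1-k}$ to the energy. Every entry of $t_1,\ldots,t_{n-1}$ also occurs in $t_n$. Let $\psi_n\in\mathbb{S}$ rearrange the first $n$ blocks by inserting each of these entries next to an equal entry of $t_n$. The sequence $\psi_n\theta$ then consists of $t_n$, with some entries repeated, followed by $t_{n+1},t_{n+2},\ldots$ Repetitions add no energy, so
\begin{equation}\label{eq:merged}
  \mathcal{E}(\theta)=2\qquad\text{and}\qquad\mathcal{E}(\psi_n\theta)=2^{2-n}\;.
\end{equation}

\step3 By \eqref{eq:energy}, the orbit $\G\theta$ is contained in $\theta+\ell_2$. On this orbit, the Gaussian kernel $\kappa(\omega,\upsilon):=\exp(-\|\omega-\upsilon\|_2^2)$ is positive definite and diagonally invariant. Let $x$ be the unit vector $\kappa(\theta,\cdot)$ in its Hilbert space. For each $\phi\in\G$, \eqref{eq:energy} and \eqref{eq:merged} show
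\[
  \ip{\phi\psi_nx,\psi_nx}\;=\;\exp(-\|\phi\psi_n\theta-\psi_n\theta\|_2^2)\;\to\;1\;,
\]
so $(\psi_nx)$ is almost invariant.

\step4 The sequence $\theta$ contains infinitely many zeros and ones. Let $\chi_k\in\mathbb{S}$ exchange $k$ of the zeros with $k$ of the ones. Then $\|\chi_k\theta-\theta\|_2^2=2k$, and hence $\kappa(\chi_k\theta,\omega)\to0$ for every $\omega\in\G\theta$. This means $\chi_kx\to0$ weakly. Thus $0\in\Pi(x)$, and $\bar x=0$.
\end{proof}

The first Grigorchuk group acts on $\Omega=\{0,1\}^\N$. It is generated by the map $a$ that flips the first entry, and by
\[
  b=(a,c)\;,\qquad c=(a,d)\;,\qquad d=(e,b)\;,
\]
where $\phi=(\phi_0,\phi_1)$ means $\phi(i\omega)=i\phi_i(\omega)$ for $i\in\{0,1\}$. Each generator preserves the uniform product measure $\lambda$, and changes at most one entry of any sequence. Every group element therefore preserves $\lambda$ and changes only finitely many entries of any given sequence. The element $\tau:=abab=(ca,ac)$ always keeps the first entry and flips the second. The group is regular branch over the normal closure of $\tau$, which implies:

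\begin{fact}[{\cite[Ch.~VIII]{delaHarpe}}]\label{fact:branch}
For each finite binary word $v$, the Grigorchuk group contains the map that sends $v\omega$ to $v\tau(\omega)$, and fixes all sequences that do not start with $v$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:examples}(ii)]
We use $\tau$ to compute partial sums of a sequence modulo $2$.

\step1 We choose positions $n_1=1$, $n_2=3$ and $n_{k+2}\geq n_{k+1}+2$ by induction. Given $n_k$ and $n_{k+1}$, let $\gamma_k$ apply $\tau$ to the tail of $\omega$ that starts at position $n_{k+1}-1$ if $\omega_{n_k}=1$, and fix $\omega$ otherwise. This is a product of maps as in Fact~\ref{fact:branch}, so $\gamma_k\in\G$. It has three properties:
\begin{itemize}
\item It changes no entry before position $n_{k+1}$.
\item The changes it makes do not depend on the entries before position $n_k$.
\item It adds entry $n_k$ to entry $n_{k+1}$, modulo $2$.
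\end{itemize}
Now choose $n_{k+2}$ so large that the set $B_k$ of sequences in which $\gamma_k$ changes an entry at or after position $n_{k+2}$ has measure at most $2^{-k-2}$.

\step2 Set $\psi_0:=e$ and $\psi_k:=\gamma_k\cdots\gamma_1$. By the first property, $\psi_k$ converges entrywise to a measurable map $\Gamma:\Omega\to\Omega$. Write $\omega\sim\upsilon$ if $\Gamma(\omega)$ and $\Gamma(\upsilon)$ differ in finitely many entries, and define a kernel on $\G$ by
\[
  \kappa(\phi,\psi)\;:=\;\lambda\{\omega\,|\,\phi^{-1}\omega\sim\psi^{-1}\omega\}\;.
\]
It is a mixture of indicator functions of equivalence relations on $\G$, and hence positive definite. Since $\lambda$ is invariant, $\kappa$ is diagonally invariant under left multiplication. Let $u$ be the unit vector $\kappa(e,\cdot)$.

\step3 The map $\Gamma\circ\psi_k^{-1}=\lim_j\gamma_j\cdots\gamma_{k+1}$ neither changes nor uses the entries before position $n_{k+1}$. If two sequences agree from that position on, their images under $\psi_k^{-1}$ are hence equivalent. For each $\phi\in\G$, this shows
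\[
  \ip{\phi\psi_ku,\psi_ku}\;\geq\;\lambda\{\omega\,|\,(\phi^{-1}\omega)_i=\omega_i\text{ for all }i\geq n_{k+1}\}\;\xrightarrow{k\to\infty}\;1\;.
\]
Thus $(\psi_ku)$ is almost invariant.

\step4 Call $\omega$ good if $\psi_{k-1}\omega\notin B_k$ for all $k\geq1$. The good sequences have measure at least $3/4$. If $\omega$ is good, none of $\gamma_1,\ldots,\gamma_{k-1}$ changes entry $n_{k+1}$ in the computation of $\Gamma(\omega)$. Induction then gives
\[
  \Gamma(\omega)_{n_k}\;=\;\omega_{n_1}+\ldots+\omega_{n_k}\pmod 2\qquad\text{for all }k\;.
\]
With probability at least $1/2$, both $\omega$ and $a\omega$ are good. If so, their images under $\Gamma$ differ at every position $n_k$. Hence $\ip{au,u}\leq1/2$, and $u$ is not invariant. The vector $x:=(u-\bar u)/\|u-\bar u\|$ has the required properties.
\end{proof}

\section{Proofs for Section~\ref{sec:application}}\label{app:application}

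\begin{proof}[Proof of Corollary~\ref{cor:families}]
We deduce each statement from contraction in a suitable Hilbert space.

\step1 The action on $\LL_p(\lambda)$ is isometric and continuous for $p<\infty$. Its orbitopes are weakly compact, by reflexivity if $p>1$, and by uniform integrability if $p=1$ and $\lambda$ is finite. Since $\rho$ is continuous, it suffices to consider $x\in\LL_1\cap\LL_\infty$. The differences $\F_n\phi x-\F_n\psi x$ are then bounded in $\LL_1$ and in $\LL_\infty$, and tend to zero in $\LL_2$ uniformly in $\phi$ and $\psi$. By H\"older's inequality, they do so in $\LL_p$, in each of the stated cases. The diameter of $\F_n\Pi(x)$ hence tends to zero, which shows (i). Applying the case $p=1$ to the density of $P$ gives (ii).

\step2 In (iii), the embedding $m$ is affine and equivariant, and $m(\F_nQ)=\F_nm(Q)$. All functions in the reproducing kernel Hilbert space are bounded and continuous, so convergence in distribution implies weak convergence of embeddings. Therefore $m(\Pi_{\mathrm{D}}(P))\subset\Pi(m(P))$, and (iii) holds because this orbitope contracts.

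\step3 For the converse, let $\G$ act on a Hilbert space, and fix a vector $x$. Choose $\Omega=\G$, the kernel $\kappa(\phi,\psi):=\mathrm{Re}\,\ip{\phi x,\psi x}$, and $P=\delta_e$. Then $\mathrm{MMD}(\F_n\delta_\phi,\F_n\delta_\psi)=\|\F_n\phi x-\F_n\psi x\|$, so (iii) implies that $\Pi(x)$ contracts.
\end{proof}

\end{document}
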